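# Active Learning Under Self-Induced Boltzmann Weights at Every Temperature: Exact Bayes Risk and the Optimal Training Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a Gaussian process $f$ on $[0,1]^d$ from $T$ noisy queries, with error measured under its own Boltzmann density $P_f\propto e^{\lambda f+b}$. Existing guarantees for methods that exploit this weighting grow exponentially in the inverse temperature $\lambda$. We determine the Bayes risk over all adaptive policies and all estimators. For smooth stationary kernels, not knowing the target costs a factor $1+o(1)$, uniformly in $\lambda\ge1$. For Matérn-$\nu$ kernels with $\nu>2$, the risk is of order $T^{-1}+(T\lambda^{d/2})^{-2\nu/(2\nu+d)}$, so cooling makes the problem easier. We find the exact constant on both sides of the transition at $\lambda=T^{1/\nu}$. On the hot side the optimal design is unique: queries must follow the Boltzmann distribution at $(4\nu+d)/(2\nu+d)$ times the target temperature.

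## 1. Introduction

A surrogate for an expensive function only has to be accurate where it will be used. For a potential energy surface, that region is set by the Boltzmann distribution of the unknown energy. Qing, Moss and Sachs (2026) formalized this as *Active Learning under a Self-Induced Distribution* (SIDAL). They placed it between known-target and distributionally robust active learning, and proved that two acquisition rules are consistent.

Their theory and their experiments point in opposite directions. The bounds are $\gamma_T/T$, where $\gamma_T$ is the maximum information gain, multiplied by a factor at least exponential in $|\lambda|$. Uncertainty sampling ignores the target and attains $\gamma_T/T$ up to logarithms at every $\lambda$. Yet in the experiments, the advantage of target-aware methods *grows* with $|\lambda|$. Their paper asks for an analysis that tracks the high-probability region and remains valid in the optimization limit $\lambda\to\infty$.

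**Contributions.** We give such an analysis, with matching lower bounds. Related work is discussed in Appendix A.

- **The cost of an unknown target.** The Bayes risk of SIDAL is asymptotically the known-target risk, uniformly over all $\lambda\ge 1$ (Theorem 4.1). This covers the squared exponential kernel and all Matérn kernels with $\nu>2$.
- **The phase diagram.** For these Matérn kernels, concentration multiplies the effective budget by $\lambda^{d/2}$ until $\lambda\asymp T^{1/\nu}$. Beyond that point the risk is $\tau^2/T$, the risk of estimating a single number under noise variance $\tau^2$ (Theorem 4.2). We also find the exponents for $\nu\le2$ (Proposition 4.4).
- **The optimal design.** A simple algorithm that samples from a heated Boltzmann surrogate comes arbitrarily close to the exact constants. In the hot phase, every asymptotically optimal policy queries at that same temperature (Theorem 4.3).
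- **The value of adaptivity.** Non-adaptive designs need at least order $\lambda^{d/2}$ times as many queries (Proposition 4.5).

## 2. Preliminaries

### 2.1. Gaussian Processes

Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$.

Given adaptively collected data $\mathcal D$ with inputs $x_1,\dots,x_t$, the posterior is a Gaussian process (GP) with mean $\mu$, covariance $k_{\mathcal D}$ and variance $\sigma^2$. The covariance depends only on the inputs. Write $k_x=k(x,\cdot)$, and let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS). Then

$$
\sigma^2(x)=\min_{w\in\mathbb R^t}\Big\{\Big\|k_x-\sum_i w_ik_{x_i}\Big\|_k^2+\tau^2|w|^2\Big\}
=\max_g\Big\{2g(x)-\|g\|_k^2-\tau^{-2}\sum_i g(x_i)^2\Big\}. \tag{1}
$$

Taking $g$ proportional to $k_x$ gives

$$\sigma^2(x)\ge \tau^2/(t+\tau^2). \tag{2}$$

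### 2.2. Regularity Assumptions

The kernel is stationary, with $k(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$. For a smoothness $\nu>0$, put

$$s=\nu+\frac d2,\qquad a=\frac{2\nu}{2\nu+d},\qquad \theta=\frac1{1+a}=\frac{2\nu+d}{4\nu+d}.$$

**Assumption 2.1 (Kernel Regularity).** $S(\omega)\le C|\omega|^{-2s}$ for some $\nu>2$.

Sample paths are then $C^2$. The assumption is in force everywhere except in Proposition 4.4. The squared exponential kernel satisfies it for every $\nu$.

We call $k$ *Matérn-type* if $S(\omega)\asymp(1+|\omega|)^{-2s}$ and $|\omega|^{2s}S(\omega)\to c_0$ as $|\omega|\to\infty$. In that case we set

$$c_*=(2\pi)^{-d}\int\frac{c_0}{c_0+|\omega|^{2s}}\,d\omega .$$

Constants $c,C>0$ never depend on $T$ or $\lambda$. We take $T$ sufficiently large and write $L=\log T$.

**Lemma 2.2 (GP Confidence Bound).** For any data set of at most $2T$ points, $M=\sup_x|f(x)-\mu(x)|/\sigma(x)$ satisfies $\mathbb E[(1+M^2)\mathbf 1\{M>L\}]\le T^{-10}$.

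Let $m=\lfloor\nu\rfloor+1$. An *$n$-block* on a box consists of $n$ queries at each node of an equispaced grid with $m^d$ nodes.

**Lemma 2.3 (Block Variance).** Suppose the data contain an $n$-block on a box whose sides lie in $[h,3h]$. Then for $x,x'$ in the box,

$$\sigma^2(x)\le C\Big(h^{2\nu}+\frac1n\Big),\qquad \operatorname{Var}\big(f(x)-f(x')\mid\mathcal D\big)\le C\Big(h^{2\nu}+\frac1n\Big)\frac{|x-x'|^2}{h^2}.$$

## 3. Problem Setting and Performance Analysis

Let $b$ be known and continuous, and let $P_f\propto e^{\lambda f+b}$ be a density on $\mathcal X$. We take $\lambda\ge1$. The case $\lambda\le-1$ follows by replacing $f$ with $-f$. Writing $\langle\cdot\rangle$ for integration against $P_f$, the loss and the Bayes risk are

$$\mathcal L(\hat f)=\big\langle(\hat f-f)^2\big\rangle,\qquad R^*(T,\lambda)=\inf\mathbb E\,\mathcal L(\hat f).$$

The infimum is over all randomized adaptive policies with at most $T$ queries and over all estimators, not only the posterior mean.

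For a fixed, known target $P$, the Bayes risk is

$$\mathcal V_T(P)=\min_{x_1,\dots,x_T}\int P\sigma^2.$$

We will compare $R^*$ with $\mathbb E\,\mathcal V_T(P_f)$.

Uniformity in $\lambda$ requires control of rare sample paths with flat or competing maxima. For dyadic $h\le1$, let $\mathcal Q_h$ be the grid of closed cubes of side $h$, and let $N_h(A)$ count the cubes that meet $A$. Let $\Delta=\max f-f$ and $\mathcal N_\epsilon=\{\Delta\le\epsilon\}$.

**Lemma 3.1 (Size of the Boltzmann Region).** For all $\epsilon,h,\lambda$:

(a) $\mathbb E\operatorname{diam}\mathcal N_\epsilon\le C\sqrt\epsilon$.

(b) $\mathbb E\,N_h(\mathcal N_\epsilon)^2\le C(1+\epsilon/h^2)^d$.

(c) $\mathbb E\big(\sum_{Q\in\mathcal Q_h}P_f(Q)^{1/3}\big)^3\le C\big(1+1/(\lambda h^2)\big)^d$.

The proof isolates a nearly linear random tilt inside $f$. The free energy is convex in this tilt and has a bounded gradient, so the determinant of its Hessian has bounded expectation.

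**Lemma 3.2 (Low-Temperature Limit).** Almost surely $f$ has a unique maximizer $x^*$, which is interior with positive probability. Let $I=\{i:x_i^*\in\{0,1\}\}$. Rescale $x-x^*$ by $\lambda$ in the coordinates in $I$ and by $\sqrt\lambda$ in the others. As $\lambda\to\infty$, the rescaled density $P_f$ converges almost surely, locally uniformly, to a product of exponential densities and a nondegenerate Gaussian density. If $I=\emptyset$, the limit is $\mathcal N(0,H_f^{-1})$ with $H_f=-\nabla^2f(x^*)$.

A test point drawn from $P_f$ carries information about $f$, which an estimator could exploit. The next bound therefore does not follow from (2).

**Lemma 3.3 (Parametric Floor).** Uniformly in $\lambda$, $R^*(T,\lambda)\ge(1-o(1))\,\tau^2/T$.

## 4. Methodology

### 4.1. Proposed Algorithm

Define the rate, the heated density, and the quantity that will govern the risk:

$$r=\frac1T+\big(T\lambda^{d/2}\big)^{-a},\qquad q_f\propto e^{\theta(\lambda f+b)},\qquad \|P\|_\theta=\Big(\int P^\theta\Big)^{1/\theta}.$$

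Informally, $T$ queries with density $q$ leave variance $c_*(\tau^2/(Tq(x)))^a$ at $x$. By Hölder's inequality, $\int P_f\,q^{-a}$ is minimized at $q=q_f$, where it equals $\|P_f\|_\theta$. The algorithm first locates $P_f$ cheaply and then samples from an estimate of $q_f$.

Fix $\delta\in(0,1/2)$ and $\gamma\in(1/\nu,1/2)$, and put $\bar\lambda=\min\{\lambda,T^\gamma\}$. For a grid cube $Q$, let $Q^+$ be the box formed by $Q$ and its neighbours.

**Algorithm 1 (Hot-SID).**

1. *Localize.* Let $A_0=\mathcal X$, $h_j=2^{-j}$ and $\epsilon_j=L^2h_j^\nu$. Let $J$ be the first $j$ with $\epsilon_j\le1/(\bar\lambda L)$. For $j=0,\dots,J$, query a $\lceil h_j^{-2\nu}\rceil$-block on each cube of $\mathcal Q_{h_j}$ that meets $A_j$. With $\mu^{(j)}$ the resulting posterior mean, set
$$A_{j+1}=\Big\{x\in A_j:\mu^{(j)}(x)\ge\max_{A_j}\mu^{(j)}-L^3\epsilon_j\Big\}.$$
Put $A=A_{J+1}$ and $\hat P\propto e^{\bar\lambda\mu^{(J)}+b}\mathbf 1_A$. If a round would need more than $T/L^2$ queries, or if $A$ has zero volume, *abort*: set $\hat P=0$ and go to Step 4.
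2. *Cover.* Let $h$ be the largest dyadic length with $h^{2\nu}\le r$. If $\lambda\le T^\gamma$, take probability weights $w_Q\propto\hat P(Q)^{1/3}$ on $\mathcal Q_h$. Otherwise take $w$ uniform on the cubes meeting $A$. Query a $\lfloor\delta Tw_Q/m^d\rfloor$-block on each $Q^+$.
3. *Sample hot.* Query $n=\lfloor(1-2\delta)T\rfloor$ independent points from $\hat q\propto\hat P^\theta$.
4. Return the posterior mean $\mu$.

Since $J\le CL$, Step 1 uses $O(T/L)$ queries, so the budget is respected.

### 4.2. Theoretical Analysis

**Theorem 4.1 (An Unknown Target Is Asymptotically Free).** As $T\to\infty$,

$$\sup_{\lambda\ge1}\left|\frac{R^*(T,\lambda)}{\mathbb E\,\mathcal V_T(P_f)}-1\right|\to0 .$$

This includes temperatures at which the budget is far too small to resolve $f$ to accuracy $1/\lambda$ across the domain.

**Theorem 4.2 (Phase Diagram).** Let $\lambda=\lambda_T\ge1$ be arbitrary.

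(i) *All temperatures.* $R^*\le Cr$. If $k$ is Matérn-type, then also $R^*\ge cr$.

(ii) *Cold phase.* If $\lambda/T^{1/\nu}\to\infty$, then $R^*\sim\tau^2/T$.

(iii) *Hot phase.* If $k$ is Matérn-type and $\lambda/T^{1/\nu}\to0$, then

$$R^*\sim c_*\Big(\frac{\tau^2}{T}\Big)^{a}\,\mathbb E\|P_f\|_\theta .$$

Here $\mathbb E\|P_f\|_\theta\asymp\lambda^{-ad/2}$, and as $\lambda\to\infty$,

$$\mathbb E\|P_f\|_\theta\sim(1+a)^{(1+a)d/2}\Big(\frac{2\pi}\lambda\Big)^{ad/2}\,\mathbb E\big[(\det H_f)^{-a/2};\ x^*\text{ interior}\big]. \tag{3}$$

Algorithm 1 always has risk at most $Cr$. In cases (ii) and (iii), its risk is at most $(1+o(1))R^*/(1-2\delta)$.

As $\lambda\to\infty$, the task becomes estimating the maximum value of $f$. Part (ii) says that the global search for the maximizer then costs nothing to first order. For the squared exponential kernel, (ii) applies as soon as $\lambda\ge T^\epsilon$ for some $\epsilon>0$.

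**Theorem 4.3 (The Optimal Training Temperature).** Let $k$ be Matérn-type. Consider any policies and estimators with $\mathbb E\mathcal L(\hat f)\sim R^*(T,\lambda)$.

(i) If $\lambda$ is fixed, then $T^{-1}\sum_t\delta_{x_t}$ converges weakly, in probability, to $q_f$.

(ii) If $1\ll\lambda\ll T^{1/\nu}$, then on the event that $x^*$ is interior, $T^{-1}\sum_t\delta_{\sqrt\lambda(x_t-x^*)}$ converges weakly, in probability, to $\mathcal N(0,(1+a)H_f^{-1})$.

The ratio $1+a$ of training temperature to target temperature lies between 1 and 2. It does not depend on $f$, $\lambda$, the noise level or the lengthscale. For a Matérn-5/2 kernel in six dimensions, a target at 300 K calls for training data at 436 K.

Rougher kernels have narrower peaks, and the transition moves to $\lambda\approx\sqrt T$.

**Proposition 4.4 (Rough Kernels).** If $k$ is Matérn-type with $0<\nu\le2$, then uniformly in $\lambda\ge1$,

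$$R^*(T,\lambda)=T^{o(1)}\big[T^{-1}+(T\lambda^{d/\nu})^{-a}\big].$$

### 4.3. Analyzing Existing Heuristics

By Theorem 4.3, a heuristic whose queries end up distributed as $P_f$ is not asymptotically optimal at fixed $\lambda$.

Ignoring the target has a cost that grows with $\lambda$. When the kernel is known, random sampling, uncertainty sampling and integrated mean squared error all choose their inputs independently of $f$.

**Proposition 4.5 (Non-Adaptive Designs).** Let $k$ be Matérn-type. For every fixed $\lambda\ge1$, all designs independent of $f$ and all estimators satisfy $\liminf_T T^a\,\mathbb E\mathcal L(\hat f)\ge c$, where $c$ does not depend on $\lambda$.

By Theorem 4.2, such designs need at least $c\lambda^{d/2}$ times the optimal number of queries to reach a given small error. This agrees with the trends in concentration and dimension observed by Qing et al. (2026).

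## 5. Conclusions

For smooth stationary priors, SIDAL has the same first-order risk as known-target active learning at every temperature. The exponential dependence on $\lambda$ in earlier bounds is therefore not intrinsic. For Matérn priors, the risk falls polynomially in $\lambda$ until it reaches the parametric floor. Before that point, and for $\nu>2$, optimal data must be collected at one explicit elevated temperature. Limitations are stated in Appendix C.

## Appendix A. Related Works

The problem and the loss are due to Qing et al. (2026). Huang et al. (2026) derive acquisition rules for related weighted losses. Bounds on the maximum posterior variance (Vakili et al., 2021; Takeno et al., 2025) apply to any target, but give no gain from concentration. Mussmann (2026) compares greedy and optimal design in Bayesian linear regression. Cai and Scarlett (2024) and Holzmüller and Bach (2025) study how temperature affects the worst-case estimation of partition functions, which is a different task.

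For a known weight, optimizing a design density through local variance asymptotics is classical (Müller, 1984; Cheng et al., 1998; Ritter, 2000). Our calculation of $\theta$ follows that approach, using equivalent kernels (Silverman, 1984) and design duality (Pukelsheim, 2006). The new step is to prove optimality over all adaptive procedures when the weight depends on $f$ and concentrates as $T$ grows.

Step 1 of Algorithm 1 is a standard elimination scheme. Quadratic growth of GP paths near their maximizer is used by de Freitas et al. (2012), Scarlett (2018) and Iwazaki (2025), on events of high probability. An exact Bayes risk also requires the moment bounds of Lemma 3.1. That lemma combines the tilt argument for disordered systems (Schulz et al., 1988) with Minty's parametrization of monotone maps (see Alberti and Ambrosio, 1999).

Parametric rates for the maximum value of a fixed smooth function are due to Mokkadem and Pelletier (2007) and Belitser et al. (2012).

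## Appendix B. Theoretical Analysis

### B.1. Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Given $\mathcal D$, the field $(f-\mu)/\sigma$ is centered Gaussian with unit variance. By (2), its increments have standard deviation at most $C\sqrt T|x-x'|^c$. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) give
$$\mathbb P(M>C\sqrt L+u\mid\mathcal D)\le 2e^{-u^2/2}.$$
Integrating this tail proves the claim. ∎

*Proof of Lemma 2.3.* The posterior variance is at most the mean squared error of the tensor polynomial that interpolates the node averages. The noise contributes $C/n$ to the value and $C/(nh^2)$ to the gradient.

Interpolation reproduces polynomials of degree below $m$. Its error on $e^{i\omega\cdot x}$ is therefore at most $C\min\{1,(h|\omega|)^m\}$, and the gradient of this error is at most $Ch^{-1}\min\{h|\omega|,(h|\omega|)^m\}$. Square these bounds and integrate against $S$. The first gives $Ch^{2\nu}$, since $0<\nu<m$. The second gives $Ch^{2\nu-2}$, since $1<\nu<m$. ∎

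### B.2. Lemmas 3.1 and 3.2

**The tilt.** The RKHS is dense in $C^1(\mathcal X)$. Indeed, a functional that annihilates it is a compactly supported distribution whose Fourier transform vanishes almost everywhere on $\{S>0\}$. By analyticity, it is zero.

We may therefore choose $\Phi=(\Phi_1,\dots,\Phi_d)$ in the RKHS and $\kappa>0$ such that $\|\nabla\Phi/\kappa-\mathrm{Id}\|\le1/2$ and $\sum_i\|\Phi_i\|_k^2\le1$. The map $\Phi$ is bi-Lipschitz, and $k-\sum_i\Phi_i\otimes\Phi_i$ is a covariance. Hence we can write

$$f=f_0+g\cdot\Phi,\qquad g\sim\mathcal N(0,\mathrm{Id})\text{ independent of }f_0.$$

We condition on $f_0$ in what follows.

*Proof of Lemma 3.1.* (a) The function $G(g)=\max f$ is $C$-Lipschitz. So $t\mapsto\mathbb EG(g+te_i)$ has second derivative at most $C$. Moreover,
$$G(g+te_i)+G(g-te_i)-2G(g)\ge t\operatorname{osc}_{\mathcal N_\epsilon}\Phi_i-2\epsilon .$$
Take expectations with $t=\sqrt\epsilon$, and use that $\Phi$ is bi-Lipschitz.

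For (b) and (c), let $\varphi_Q(g)$, $Q\in\mathcal Q_h$, be convex functions with subgradients in the convex hull of $\Phi(Q)$. For $\Lambda>0$, let $w_Q\propto e^{\Lambda\varphi_Q}$, with Shannon entropy $\operatorname{Ent}(w)$. We claim that

$$\mathbb E\,e^{2\operatorname{Ent}(w)}\le C\big(1+1/(\Lambda h^2)\big)^d. \tag{4}$$

By mollification and bounded convergence, we may assume that each $\varphi_Q$ is smooth. Put $G=\Lambda^{-1}\log\sum_Qe^{\Lambda\varphi_Q}$ and $\Gamma=\operatorname{Cov}_{Q\sim w}(\nabla\varphi_Q)$. Then $|\nabla G|\le C$ and $\nabla^2G\succeq\Lambda\Gamma$. By convexity, the map $g\mapsto g+\nabla G(g)$ is injective. Changing variables gives

$$\mathbb E\det(\mathrm{Id}+\Lambda\Gamma)\le\mathbb E\det(\mathrm{Id}+\nabla^2G)\le\int\sup_{|v|\le C}e^{-|y-v|^2/2}\,dy\le C .$$

Now draw $Q\sim w$ and a uniform point $U\in Q$. The vector $\Phi(U)$ has differential entropy at least $\operatorname{Ent}(w)+d\log h-C$ and covariance at most $2\Gamma+Ch^2\mathrm{Id}$. Gaussians maximize entropy for a given covariance, so

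$$e^{2\operatorname{Ent}(w)}\le C\det(\mathrm{Id}+\Gamma/h^2)\le C\big(1+1/(\Lambda h^2)\big)^d\det(\mathrm{Id}+\Lambda\Gamma).$$

This proves (4).

(b) Take $\varphi_Q=\max_Qf$ and $\Lambda=1/\epsilon$. Every weight is at most $e/N_h(\mathcal N_\epsilon)$, so $N_h(\mathcal N_\epsilon)\le e^{1+\operatorname{Ent}(w)}$.

(c) Take $\varphi_Q=\lambda^{-1}\log\int_Qe^{\lambda f+b}$ and $\Lambda=\lambda/3$, so that $w_Q\propto P_f(Q)^{1/3}$. By Jensen's inequality,
$$\Big(\sum_QP_f(Q)^{1/3}\Big)^{-3}=\sum_Qw_Q^3\ge e^{-2\operatorname{Ent}(w)}.\qquad∎$$

*Proof of Lemma 3.2.* Uniqueness follows from Lemma 3.1(a). The RKHS is dense, so $f$ has full support in $C(\mathcal X)$, and $x^*$ is interior with positive probability.

Consider a face of $\mathcal X$ with free coordinates $F$, and fix $g_i$ for $i\notin F$. Principal submatrices of $\nabla\Phi$ are invertible, so the equation $\nabla_Ff(x)=0$ reads $g_F=\Psi(x)$ for a $C^1$ map $\Psi$. Degenerate solutions are critical points of $\Psi$. By Sard's theorem, almost surely there are none.

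Requiring also $\partial_if(x)=0$ for some $i\notin F$ confines $g_{F\cup\{i\}}$ to a $C^1$ image of the face, which is a null set. Thus at $x^*$ the Hessian along the face is negative definite and the normal derivatives are nonzero. Laplace's method gives the stated limit. ∎

The lemma also applies to $q_f$, which is the Boltzmann density with parameters $(\theta\lambda,\theta b)$.

### B.3. Lemma 3.3

*Proof.* Draw $X\sim P_f$, so that the risk is $\mathbb E(\hat f(X)-f(X))^2$. For fixed $x$, write $f=f^\perp+\zeta k_x$, where $\zeta=f(x)$ is standard normal and independent of $f^\perp$. Because $k(x,y)\le1$, the quantity

$$1/P_f(x)=\int\exp\big(\lambda f^\perp(y)+\lambda\zeta(k(x,y)-1)+b(y)-b(x)\big)\,dy$$

is nonincreasing in $\zeta$. Given $(X,f^\perp)$, the density of $\zeta$ is thus a standard normal density times a nondecreasing function. It is therefore a mixture of standard normals conditioned on half-lines $[z,\infty)$.

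Adjoin the mixing variable $z$, which satisfies $z\le\max f$. Each conditional density is at most $C(1+z_+)$, so

$$\mathbb P(\zeta-z\le t)\le Ct. \tag{5}$$

Reveal $(X,f^\perp,z)$ to the estimator. The likelihood of the data is Gaussian in $\zeta$, with precision $\tau^{-2}\sum_ik(X,x_i)^2\le T/\tau^2$. Supply one more Gaussian observation of $\zeta$ that makes this an equality. The posterior is then $\mathcal N(\xi,v)$ conditioned on $[z,\infty)$, for some $\xi$, with $v=\tau^2/(T+\tau^2)$.

If $\xi<z+v^{1/4}$, this posterior gives probability at least $1/2$ to $\{\zeta\le z+2v^{1/4}\}$. By (5), this case has probability $O(v^{1/4})$. Otherwise the truncation is at least $v^{-1/4}$ standard deviations below the mean, and the posterior variance is $(1-o(1))v$. ∎

### B.4. Localization

Let $\mathcal G_0$ be the event that $\|f\|_{C^1}\le L$ and that $M\le L$ after each completed round of Step 1. Then $\mathbb P(\mathcal G_0^c)\le T^{-9}$. Let $\mathcal G$ be the part of $\mathcal G_0$ on which Step 1 does not abort.

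**Lemma B.1.** Let $\mathcal D$ be any data set of at most $2T$ points that contains the data of Step 1. The following hold uniformly in $\lambda$ and $\mathcal D$.

(a) On $\mathcal G$, we have $\mathcal N_{cL^2/\bar\lambda}\subset A\subset\mathcal N_{2L^2/\bar\lambda}$, and both $P_f(A^c)$ and $q_f(A^c)$ are at most $T^{-10}$. If $\lambda\le T^\gamma$, then also $\hat P/P_f=1+o(1)$ and $\hat q/q_f=1+o(1)$ on $A$.

(b) $\mathbb P(\mathcal G^c)=o(1)$ and $\mathbb E\big[\mathbf 1_{\mathcal G^c}(\langle\sigma^2\rangle+\mathcal L(\mu))\big]=o(1/T)$.

(c) If $\lambda\le T^\gamma$, then $\inf_{\hat f}\mathbb E\mathcal L(\hat f)\sim\mathbb E\mathcal L(\mu)\sim\mathbb E\langle\sigma^2\rangle$, where the infimum is over estimators based on $\mathcal D$.

*Proof.* (a) On $\mathcal G_0$, Lemma 2.3 gives $|f-\mu^{(j)}|\le\epsilon_j$ on $A_j$. By induction over the completed rounds,

$$\mathcal N_{(L^3-2)\epsilon_j}\subset A_{j+1}\subset\mathcal N_{(L^3+2)\epsilon_j}. \tag{6}$$

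Since $c/(\bar\lambda L)\le\epsilon_J\le1/(\bar\lambda L)$, this gives the inclusions for $A$.

Under $P_f$, the gap $\Delta$ is stochastically decreasing in $\lambda$. Also $\int e^{-\bar\lambda\Delta}\ge c(\bar\lambda L)^{-d}$ on $\mathcal G_0$. Hence

$$P_f(\Delta>cL^2/\bar\lambda)\le C(\bar\lambda L)^de^{-cL^2}\le T^{-10}, \tag{7}$$

and likewise for $q_f$. The ratio bounds follow from $\bar\lambda|f-\mu^{(J)}|\le1/L$ on $A$.

(b) Round 0 never aborts. An abort in round $j\ge1$ requires $N_{h_j}(A_j)\ge cTL^{-2}h_j^{2\nu}$. By (6), Lemma 3.1(b) and $\nu>2$,

$$\mathbb P(\mathcal G_0,\text{ abort in round }j)\le L^CT^{-2}h_j^{-4\nu}.$$

On this event, $\sigma\le Ch_j^\nu$ on $A_j$. A point eliminated in round $i<j$ has $\sigma\le Ch_i^\nu\le\Delta$, by (6). Together with (7) and $h_j^\nu\ge c/(\bar\lambda L^3)$, this yields $\langle\sigma^2\rangle\le L^Ch_j^{2\nu}$.

Summing over $j$ gives $\mathbb P(\mathcal G^c)\le L^CT^{4\gamma-2}$ and $\mathbb E[\mathbf 1_{\mathcal G^c}\langle\sigma^2\rangle]\le L^CT^{2\gamma-2}$. The claim follows from $\gamma<1/2$, the inequality $\mathcal L(\mu)\le M^2\langle\sigma^2\rangle$, and Lemma 2.2.

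(c) By (2), errors of size $o(1/T)$ are negligible. The density $\hat P$ is determined by $\mathcal D$ and vanishes after an abort. So (a) and (b) give

$$\mathbb E\mathcal L(\mu)\sim\mathbb E\int\hat P(f-\mu)^2=\mathbb E\int\hat P\sigma^2\sim\mathbb E\langle\sigma^2\rangle .$$

For any estimator $\hat f$, let $\tilde f$ be $\hat f$ clipped to $[-L,L]$. On $\mathcal G_0$, clipping cannot increase the error. Hence

$$\mathbb E\mathcal L(\hat f)\ge(1-o(1))\,\mathbb E\Big[\mathbf 1_{\mathcal G_0}\int\hat P(f-\tilde f)^2\Big]\ge(1-o(1))\,\mathbb E\int\hat P\sigma^2-T^{-2}. \tag{8}$$

The last step uses $\mathbb E[\mathbf 1_{\mathcal G_0^c}(\|f\|_\infty+L)^2]\le T^{-2}$. ∎

### B.5. Upper Bounds for Algorithm 1

**Lemma B.2.** For Algorithm 1, both $\mathbb E\mathcal L(\mu)$ and $\mathbb E\langle\sigma^2\rangle$ are at most:

- $Cr$ in all cases;
- $(1+o(1))\tau^2/n$ in the cold phase;
- $(1+o(1))c_*(\tau^2/n)^a\,\mathbb E\|P_f\|_\theta+o(r)$ in the hot phase, for Matérn-type $k$.

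*Proof.* We pass to subsequences freely.

**The case $\lambda>T^\gamma$.** Here $h^{2\nu}\asymp1/T$. Put $\epsilon=2L^2T^{-\gamma}$. Since $\gamma>1/\nu$, we have $\sqrt\epsilon\le hT^{-2\eta}$ for some fixed $\eta>0$.

Let $\mathcal H$ be the event that there is no abort and $\operatorname{diam}A\le hT^{-\eta}$. Lemma 3.1(a) gives $\mathbb P(\mathcal G\setminus\mathcal H)\le CT^{-\eta}$. On $\mathcal G$, Step 2 ensures $\sigma^2\le CN_h(\mathcal N_\epsilon)/T$ on $A$. By Lemma 3.1(b), Cauchy–Schwarz and Lemma 2.2, the event $\mathcal G\setminus\mathcal H$ contributes $o(1/T)$.

The event $\mathcal H$ is determined by the data. On it, $A$ lies in a single box $Q^+$ with $w_Q\ge2^{-d}$. Lemma 2.3 and Dudley's bound give
$$\mathbb E\big[\operatorname{osc}_A(f-\mu)^2\mid\mathcal D\big]\le CT^{-1-2\eta}.$$
The average of $f$ over the inputs of Step 3 has posterior variance at most $\tau^2/n$. So $\mathbb E[\sup_A(f-\mu)^2\mid\mathcal D]\le(1+o(1))\tau^2/n$. With Lemma B.1(a,b), this bounds both quantities, uniformly in $\lambda>T^\gamma$.

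**A moment bound for $\lambda\le T^\gamma$.** By Lemma B.1(c), it now suffices to bound $\mathbb E\sigma^2(X)$, where $X\sim P_f$. Step 2 gives $\sigma^2\le C(r+1/(Tw_Q))$ on $Q$. This holds trivially if the block is empty. We also have $\sum_Q\hat P(Q)w_Q^{-2}=(\sum_Q\hat P(Q)^{1/3})^3$. So Lemma 3.1(c) yields

$$\mathbb E[\mathbf 1_{\mathcal G}\,\sigma^4(X)]\le Cr^2+CT^{-2}\big(1+1/(\lambda h^2)\big)^d\le Cr^2. \tag{9}$$

This proves the bound $Cr$. With Lemma B.1(b), it also shows that any event of vanishing probability contributes $o(r)$. It therefore remains to bound $\sigma^2(X)$ in probability.

**The cold phase with $\lambda\le T^\gamma$.** Here $\lambda^{-1/2}=o(h)$. By Lemma 3.2, all but a fraction $o_P(1)$ of the inputs of Step 3 lie within distance $o(h)$ of $X$. The calculation behind (9) shows that the cube containing $X$ has $1/w_Q=O_P(1)$. Compare $f$ at $X$ with its average over those nearby inputs, using Lemma 2.3. This gives $\sigma(X)\le(1+o_P(1))\tau/\sqrt n$.

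**A kernel estimate.** Let $K\in C_c^\infty$ have Fourier transform $\hat K=1+O(|\omega|^m)$. Let $K_\beta$ be its rescaling, with integral 1, to bandwidths $\beta_1,\dots,\beta_d\le\beta$. Suppose that $n\hat q\ge\rho$ on the support of $K_\beta(\cdot-x)$. For the inputs of Step 3, put

$$W_i=\frac{K_\beta(x_i-x)}{n\hat q(x_i)},\qquad V=\frac{\|K\|_2^2}{\rho\,\beta_1\cdots\beta_d},\qquad B=(2\pi)^{-d}\int|1-\hat K_\beta|^2S\le C\beta^{2\nu}.$$

Independence of these inputs gives three facts:

- $\sum_iW_i$ has mean 1 and variance at most $V$.
- $\sum_iW_i^2$ has mean at most $V$ and variance at most $CV^3$.
- In the RKHS, the mean of $\sum_iW_i(k_{x_i}-k_x)$ has squared norm $B$, and its variance is at most $C\beta^2V$.

Use the weights $W_i/\sum_jW_j$ in (1). Whenever $\beta,V\to0$, we obtain

$$\sigma^2(x)\le(1+o_P(1))(B+\tau^2V). \tag{10}$$

Define $\psi_*$ by $\hat\psi_*=c_0/(c_0+|\omega|^{2s})$. If all bandwidths equal $(\tau^2/\rho)^{1/(2s)}$ and $\rho\to\infty$, dominated convergence and completing the square give

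$$\frac{B+\tau^2V}{(\tau^2/\rho)^a}\to c_*+(2\pi)^{-d}\int\big(1+c_0|\omega|^{-2s}\big)|\hat K-\hat\psi_*|^2 .$$

The last integral can be made arbitrarily small. To see this, fix an integer $j\ge s+m$ and add terms $|\omega|^{2j}\hat\varphi$ to $\hat K$, with $\varphi\in C_c^\infty$. These terms are dense in the weighted $L^2$ space, because any element orthogonal to all of them defines the zero tempered distribution.

**The hot phase.** Suppose first that $\lambda$ converges, or that $\lambda\to\infty$ and $x^*$ is interior. Then $q_f(X)\asymp_P\lambda^{d/2}$, and the bandwidth above is $o_P(\lambda^{-1/2})$. By Lemmas 3.2 and B.1(a), we may take $\rho=(1-o_P(1))nq_f(X)$. Thus

$$\sigma^2(X)\le(1+o_P(1))\,c_*\big(\tau^2/(nq_f(X))\big)^a .$$

Suppose instead that $\lambda\to\infty$ and $I\neq\emptyset$. Here $h\asymp(T\lambda^{d/2})^{-1/(2s)}$ and $h\sqrt\lambda\to0$. Use bandwidth $\eta\min\{h,1/\lambda\}$ in the coordinates in $I$ and $\eta h$ in the others, where $\eta\to0$ slowly. By Lemma 3.2, we may take $\rho\asymp_PT\lambda^{(d+|I|)/2}$. Then $B\le C\eta^{2\nu}r$ and

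$$V=O_P\big(r\,\eta^{-d}\max\{\lambda^{-1/2},h\sqrt\lambda\}^{|I|}\big).$$

So (10) gives $\sigma^2(X)=o_P(r)$.

Take expectations using (9) and the identity $\int P_f\,q_f^{-a}=\|P_f\|_\theta$. ∎

### B.6. Theorem 4.1

*Proof.* For $\lambda>T^\gamma$, both risks are $(1+o(1))\tau^2/T$. The lower bounds are (2) and Lemma 3.3. The upper bounds follow from Lemma B.2, since $\mathcal V_T(P_f)\le\langle\sigma^2\rangle$ and $\delta$ is arbitrary.

For $\lambda\le T^\gamma$, we first show that $o(T)$ queries do not affect $\mathcal V_T$. Deleting $x_i$ from a design of size $t$ raises $\sigma^2(x)$ by

$$\frac{k_{\mathcal D}(x,x_i)^2}{\tau^2-\sigma^2(x_i)}\le(1+\tau^2)\,w_i(x)^2 .$$

Here $w_i(x)=k_{\mathcal D}(x,x_i)/\tau^2$ are the optimal weights in (1), and we used $\sigma^2(x_i)\le\tau^2/(1+\tau^2)$. Since $\tau^2|w(x)|^2\le\sigma^2(x)$, averaging over $i$ gives $\mathcal V_{t-1}(P)\le(1+C/t)\mathcal V_t(P)$. Hence $\mathcal V_{T\pm o(T)}(P)\sim\mathcal V_T(P)$, uniformly in $P$.

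For the upper bound, run Step 1 and spend the remaining budget on the optimal design for $\hat P$. By Lemma B.1, the risk is at most $(1+o(1))\mathbb E\mathcal V_{T-o(T)}(P_f)$.

For the lower bound, take any policy and give its estimator the data from a separate run of Step 1. By Lemma B.1(c), its risk is at least
$$(1-o(1))\mathbb E\langle\sigma^2\rangle\ge(1-o(1))\mathbb E\mathcal V_{T+o(T)}(P_f).\qquad∎$$

### B.7. Theorems 4.2 and 4.3

Lemmas 3.3 and B.2 prove Theorem 4.2(ii) and the upper bound in (i). From now on, $k$ is Matérn-type.

**The order of the risk.** Fix $\psi\in C_c^\infty$ with $\psi(0)=1$. In (1), take $g=\kappa\beta^{2\nu}\psi((\cdot-x)/\beta)$ with $\beta\le1$ and $\kappa$ a small constant. Since $\|g\|_k^2\le C\kappa^2\beta^{2\nu}$,

$$\sigma^2(x)\ge\kappa\beta^{2\nu}-C\kappa^2\beta^{4\nu}\sum_i\psi^2\big((x_i-x)/\beta\big). \tag{11}$$

Integrate against a density $P$, with $\beta=(T\sup P)^{-1/(2s)}$. This gives

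$$\mathcal V_T(P)\ge c\,(T\sup P)^{-a}. \tag{12}$$

With positive probability, $x^*$ is interior and $\|f\|_{C^2}\le C$. On this event, $\sup P_f\le C\lambda^{d/2}$ for all $\lambda$. Part (i) now follows from (2), (12) and Theorem 4.1.

**Moments of $\|P_f\|_\theta$.** The same event gives $\mathbb E\|P_f\|_\theta\ge c\lambda^{-ad/2}$, because $\|P\|_\theta\ge(\sup P)^{-a}$.

For the upper bound, use monotonicity of Rényi entropy and then Jensen's inequality on each cube:

$$\|P_f\|_\theta^{1/a}\le\Big(\int P_f^{1/3}\Big)^{3/2}\le h^d\Big(\sum_{Q\in\mathcal Q_h}P_f(Q)^{1/3}\Big)^{3/2}.$$

Take $h\asymp\lambda^{-1/2}$. Lemma 3.1(c) shows that $\lambda^{ad/2}\|P_f\|_\theta$ has a bounded moment of order $2/a>1$. As $\lambda\to\infty$, Laplace's method shows that this variable tends to $\|\mathcal N(0,H_f^{-1})\|_\theta$ when $x^*$ is interior, and to 0 otherwise. Uniform integrability and a Gaussian integral give (3).

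**A sharp lower bound for every design.** In the hot phase, pass to a subsequence of one of two types.

- If $\lambda$ converges, let $\ell=1$, $x_0=0$ and $\Omega=(0,1)^d$. Let $\mathcal E$ be the whole probability space.
- If $\lambda\to\infty$, let $\ell=\lambda^{-1/2}$, $x_0=x^*$ and $\Omega=\mathbb R^d$. Let $\mathcal E=\{x^*\text{ interior}\}$.

On $\mathcal E$, the density $p_T(u)=\ell^dP_f(x_0+\ell u)$ converges locally uniformly on $\Omega$ to a positive density $p$. Put

$$\beta_0=(\tau^2\ell^d/T)^{1/(2s)}=o(\ell),\qquad Y_T=\beta_0^{-2\nu}\langle\sigma^2\rangle,\qquad Y=c_*\|p\|_\theta\mathbf 1_{\mathcal E}.$$

By the moment bounds above, $c_*(\tau^2/T)^a\mathbb E\|P_f\|_\theta\sim\beta_0^{2\nu}\mathbb EY$ and $0<\mathbb EY<\infty$.

For a design of at most $T+o(T)$ points, let $\pi_T=T^{-1}\sum_i\delta_{(x_i-x_0)/\ell}$. Let $\varrho>0$ be continuous on $\Omega$, and let $\chi\in C_c(\Omega)$ take values in $[0,1]$. We claim that on $\mathcal E$, uniformly over designs,

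$$Y_T\ge(1+a)c_*\int\chi p\,\varrho^{-a}\,du-ac_*\int\chi p\,\varrho^{-1-a}\,d\pi_T-o(1). \tag{13}$$

To prove this, fix $\psi\in C_c^\infty$. At $x=x_0+\ell u$, apply (1) with
$$g_u=\beta^{2\nu}\psi((\cdot-x)/\beta),\qquad \beta=\beta_0\,\varrho(u)^{-1/(2s)}.$$
Write $\|\psi\|_*^2=(2\pi)^{-d}c_0^{-1}\int|\omega|^{2s}|\hat\psi|^2$. Uniformly on the support of $\chi$,

$$2g_u(x)-\|g_u\|_k^2\ge\beta_0^{2\nu}\varrho(u)^{-a}\big(2\psi(0)-\|\psi\|_*^2-o(1)\big).$$

Since $\beta_0/\ell\to0$, we also have, uniformly in $v$,

$$\frac T{\tau^2}\int\chi(u)p_T(u)\,g_u(x_0+\ell v)^2\,du=\beta_0^{2\nu}\big(\|\psi\|_2^2\,(\chi p\,\varrho^{-1-a})(v)+o(1)\big).$$

Integrate (1) against $\chi p_T$ using these two estimates, and then let $\psi\to\psi_*$ in the Sobolev space $H^s$.

It remains to evaluate the constants. We have $\psi_*(0)=\|\psi_*\|_*^2+\|\psi_*\|_2^2=c_*$. Differentiating the identity $(2\pi)^{-d}\int(\rho+|\omega|^{2s}/c_0)^{-1}d\omega=c_*\rho^{-a}$ at $\rho=1$ gives $\|\psi_*\|_2^2=ac_*$. This proves (13).

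Now let $q\propto p^\theta$ be a density, so that $pq^{-1-a}\equiv\|p\|_\theta$. For continuous $|\phi|\le1$ and fixed $|t|\le1/2$, choose $\varrho=q(1+t\phi)^{-\theta}$. Let $\chi\uparrow1$ and expand in $t$, using $(1+a)(1-\theta)=a$. This yields

$$Y_T\ge Y\Big[1+at\Big(\int\phi\,q-\int\phi\,d\pi_T\Big)-Ct^2\Big]-o(1). \tag{14}$$

The error term depends on $f$, but not on the design.

**Proof of Theorem 4.2(iii).** Take $t=0$ in (14). Fatou's lemma and Theorem 4.1 give the lower bound. Lemma B.2 gives the matching upper bound, since $\delta$ is arbitrary. It also gives the stated guarantees for Algorithm 1. ∎

**Proof of Theorem 4.3.** Augment the policy with a separate run of Step 1. This changes $\pi_T$ by a measure of mass $o(1)$. By Lemma B.1(c) and optimality, $\limsup\mathbb EY_T\le\mathbb EY$.

By (14) with $t=0$ and dominated convergence, $\mathbb E(Y-Y_T)_+\to0$. Hence $Y_T\to Y$ in $L^1$. Applying (14) with $\pm t$ now gives
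$$\Big|\int\phi\,q-\int\phi\,d\pi_T\Big|\le Ct+o_P(1)\quad\text{on }\mathcal E.$$
Let $t\downarrow0$. ∎

### B.8. Propositions 4.4 and 4.5

*Proof of Proposition 4.4.* Lemmas 2.2 and 3.3, the first bound of Lemma 2.3, and (12) hold for all $\nu>0$, with the same proofs. Fix a small $\eta>0$.

We first replace Lemma 3.1(b). For $Q\in\mathcal Q_h$, take a smooth bump $u$ that equals $2h^\nu$ on $Q$, vanishes on $\mathcal X\setminus Q^+$, and has $\|u\|_k\le C$. If $Q$ meets $\mathcal N_{h^\nu}$, then all maximizers of $f+u$ lie in $Q^+$.

Let $p_Q$ be the probability that all maximizers of $f$ lie in $Q^+$, so that $\sum_Qp_Q\le C$. The Cameron–Martin formula and Hölder's inequality give $\mathbb P(Q\cap\mathcal N_{h^\nu}\ne\emptyset)\le C_\eta p_Q^{1-\eta}$. Summing over $Q$, and using a coarser grid when $\epsilon>h^\nu$, we obtain

$$\mathbb EN_h(\mathcal N_\epsilon)\le C_\eta h^{-d\eta}(1+\epsilon^{1/\nu}/h)^d. \tag{15}$$

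Run Step 1 with $\gamma=1/2-\eta$, and use the Hölder norm of order $\nu-\eta$ in the definition of $\mathcal G_0$. Lemma B.1(a) and inequality (8) are unchanged. Since (15) holds for every $\eta$, an abort in round $j$ has probability at most $T^{-1+o(1)}h_j^{-2\nu}$. As in Lemma B.1(b), aborts have probability $o(1)$ and contribute $T^{-1+o(1)}$ to the risk.

For the upper bound, take $h^{2\nu}\asymp(T\bar\lambda^{d/\nu})^{-a}$. Spend $T/2$ queries on equal blocks on the cubes that meet $A$. Then $\sigma^2\le C(h^{2\nu}+N_h(A)/T)$ on $A$. By (15) and Lemma 2.2, the risk is at most $T^{o(1)}(T\bar\lambda^{d/\nu})^{-a}$. For $\lambda>T^\gamma$, this is $T^{-1+O(\eta)}$, and Lemma 3.3 matches it.

For the lower bound with $\lambda\le T^\gamma$, consider the event $\mathcal G\cap\{f\text{ has an interior maximizer}\}$. It has probability at least $c$. On it, $\Delta(x)\le CL|x-x^*|^{\nu-\eta}$, so $\sup\hat P\le T^{O(\eta)}\lambda^{d/\nu}$. Inequalities (8) and (12) give $R^*\ge T^{-O(\eta)}(T\lambda^{d/\nu})^{-a}$. Let $\eta\downarrow0$. ∎

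*Proof of Proposition 4.5.* Let $\mathcal X'=[1/4,3/4]^d$. With positive probability, $f$ is larger on a small central cube than anywhere outside $\mathcal X'$. So $\mathbb EP_f(\mathcal X')\ge c$ for all $\lambda$. For $x\in\mathcal X'$,

$$P_f(x)\le Ce^{\lambda f(x)}\Big/\int_{x+[-1/4,1/4]^d}e^{\lambda f}.$$

The right side is stationary in $x$, and its integral over any cube of side $1/4$ is at most $C$. Hence $\mathbb EP_f(x)\le C$ on $\mathcal X'$.

Augment the design with Step 1. Integrate (11) against $P_f\mathbf 1_{\mathcal X'}$ with $\beta=T^{-1/(2s)}$, and take expectations. The original inputs are independent of $f$, and there are $o(T)$ added inputs. Therefore

$$\mathbb E\langle\sigma^2\rangle\ge T^{-a}\big(c\kappa-C\kappa^2-o(1)\,\mathbb E\sup P_f\big).$$

For fixed $\lambda$, $\mathbb E\sup P_f$ is finite. Choose $\kappa$ small and apply Lemma B.1(c). ∎

## Appendix C. Limitations and Future Work

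The results are asymptotic in $T$, with the dimension, the noise level and a known kernel held fixed. Step 1 is designed for the proof, and we have not evaluated it experimentally.

In the critical window $\lambda\asymp T^{1/\nu}$, the constant is identified only implicitly, through Theorem 4.1. For $\nu\le2$ we obtain exponents but not constants. We also leave open whether AB-SID-iVAR, with or without its exploration constraint, reaches the optimal design of Theorem 4.3.
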